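\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\Tr}{\operatorname{\mathsf{Tr}}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ab}{\overline{\alpha}}
\newcommand{\es}{\varepsilon_{\mathsf{score}}}
\newcommand{\ej}{\varepsilon_{\mathsf{Jacobi}}}
\newcommand{\est}{\varepsilon_{\mathsf{score},t}}
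\newcommand{\ejt}{\varepsilon_{\mathsf{Jacobi},t}}

\begin{document}
\title{A Short Proof that Probability Flow ODEs Adapt to Intrinsic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The probability flow ODE sampler turns Gaussian noise into data in $T$
deterministic steps. Tang and Yan (2025) bounded its total variation error by
$O((k+\log d)\log^3T/T)$ plus score and Jacobian errors, where $k$ and $d$ are
the intrinsic and ambient dimensions. We give a short, self-contained proof.
Each step is analyzed from the exact forward law, and its discretization error
is bounded using two rectangles under the curve of the minimum mean square
error. The area under this curve is controlled directly by the metric entropy.
No typical sets, tail estimates, stopping arguments or stochastic calculus are
needed. The proof improves the rate to $O(k\log^2T/T)$. It also covers learned
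update maps that are not injective, a case the original argument passes over,
and it makes explicit an unavoidable initialization error.
\end{abstract}

\setcounter{tocdepth}{2}\tableofcontents

\section{Introduction}

A diffusion model consists of a forward process $X_0\to\cdots\to X_T$, which
adds noise to a data point in $\R^d$, and a sampler $Y_T\to\cdots\to Y_1$,
which removes noise using learned score functions. The sampler may be
stochastic, like DDPM \citep{ho}, or deterministic, like DDIM and the
probability flow ODE \citep{ddim,song}. For general targets and accurate
scores, both types have total variation (TV) error of order $d/T$ up to
logarithms \citep{lisharp,liyanb}.

Much better rates hold when the data have a small intrinsic dimension $k$.
\citet{liyana} showed that the error of DDPM can be bounded in terms of $k$.
For the deterministic sampler, the rate $k/T$ was obtained independently by
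\citet{tangyan} and \citet{liang}, and \citet{roy} proved an analogue for
rectified flow. The last two papers need accurate second derivatives of the
learned field. The theorem of Tang and Yan needs only first derivatives, and it
is the subject of this paper.

Their proof, the only one of this theorem known to us, follows a density ratio
along each trajectory of the sampler. It stops the trajectory when it leaves a
typical set or accumulates too much error, and then bounds the probability of
stopping. It also imports two substantial ingredients: posterior tail estimates
from \citet{liyana}, and a bound on sums of squared posterior covariances from
\citet{liyanb}.

\paragraph{Our contributions.}
We prove the theorem without any of these devices. Let $h_{\max}$ be the
largest relative step size, which is $O(\log T/T)$. We show that
\[
\text{discretization error}\;\le\;66\,h_{\max}\,\MI(X_0;X_1),
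\]
where $\MI$ denotes mutual information. This takes two short lemmas: one
applies Jensen's inequality, and the other computes the error of a linear
estimator. The low-dimensional structure is used only once, to bound
$\MI(X_0;X_1)$ by $O(k\log T)$.

One further lemma shows that each learned update is injective on a set of high
probability. The original proof takes injectivity for granted in its change of
variables, and a reader who does the same can skip that lemma. The only outside
results in our proof are the classical facts in Appendix~\ref{app:facts}.
Section~\ref{sec:main} identifies the ideas that come from earlier work.

\section{Set-up}

We work in the setting of \citet{tangyan}, which we now recall.

\paragraph{Forward process.}
Let $X_0\sim p_{\mathsf{data}}$ and
$X_t=\sqrt{1-\beta_t}\,X_{t-1}+\sqrt{\beta_t}\,W_t$, with independent standard
Gaussian vectors $W_t$. Put $\alpha_t=1-\beta_t$ and
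$\ab_t=\prod_{i\le t}\alpha_i$. Then
$X_t=\sqrt{\ab_t}\,X_0+\sqrt{1-\ab_t}\,\overline W_t$, where
$\overline W_t\sim\N(0,I_d)$ is independent of $X_0$. The schedule is
\begin{equation}\label{eq:schedule}
\beta_1=T^{-c_0},\qquad
\beta_{t+1}=\rho\min\{\beta_1(1+\rho)^t,1\}\quad(1\le t<T),\qquad
\rho\coloneqq\frac{c_1\log T}{T}.
\end{equation}
Here $c_0,c_1>0$ are constants, and $T\ge2$ is large enough that $\rho<1$.

\paragraph{Score functions and score estimates.}
Let $s_t:\R^d\to\R^d$ be a differentiable estimate of the score
$s_t^\star=\nabla\log p_{X_t}$. Writing $J_f$ for the Jacobian matrix of $f$,
define the functions
\begin{align*}
\est^2&\coloneqq\|s_t-s_t^\star\|_2^2+\big[(s_t-s_t^\star)^\top s_t^\star\big]^2,\\
\ejt^2&\coloneqq\big[\Tr(J_{s_t}-J_{s_t^\star})\big]^2+\|J_{s_t}-J_{s_t^\star}\|_\Fr^2,
\end{align*}
and their averages
\[
\es^2\coloneqq\frac1T\sum_{t=1}^T\E\big[\est(X_t)^2\big],\qquad
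\ej^2\coloneqq\frac1T\sum_{t=1}^T\E\big[\ejt(X_t)^2\big].
\]

\paragraph{Probability flow ODE.}
The sampler draws $Y_T\sim\N(0,I_d)$ and iterates with the DDIM coefficients:
\begin{equation}\label{eq:sampler}
Y_{t-1}=\frac{Y_t+\eta_t^\star s_t(Y_t)}{\sqrt{\alpha_t}},\qquad
\eta_t^\star=1-\ab_t-\sqrt{(1-\ab_t)(\alpha_t-\ab_t)}.
\end{equation}

\paragraph{Notation.}
We write $\TV(X,Y)=\sup_A|\PP(X\in A)-\PP(Y\in A)|$, with $A$ ranging over
Borel sets. Kullback--Leibler divergence is denoted by $\KL$, the Frobenius
norm by $\|\cdot\|_\Fr$, and $\max\{a,0\}$ by $a_+$. The support of
$p_{\mathsf{data}}$ is $\mathcal X$.

\section{Main results}\label{sec:main}

The hypotheses on the target are those of \citet{tangyan}.

\begin{assumption}\label{ass:bounded}
For some constant $c_R>0$, every $x\in\mathcal X$ satisfies
$\|x\|_2\le T^{c_R}$.
\end{assumption}

\begin{definition}[Intrinsic dimension]
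Let $\varepsilon=T^{-c_\varepsilon}$, and let $N_\varepsilon$ be the least
number of balls of radius $\varepsilon$ that cover $\mathcal X$. We say that
$\mathcal X$ has intrinsic dimension $k\ge1$ if
$\log N_\varepsilon\le C_{\mathsf{cover}}k\log T$, where $C_{\mathsf{cover}}$
is a constant.
\end{definition}

Tang and Yan take the constants to be sufficiently large. For us it suffices
that
\begin{equation}\label{eq:constants}
c_\varepsilon\ge c_0/2\qquad\text{and}\qquad c_1\ge\max\{4c_0,\,6c_R+6\}.
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:bounded} and \eqref{eq:constants} hold and
that $\mathcal X$ has intrinsic dimension $k$. Then the sampler
\eqref{eq:sampler} satisfies
\begin{equation}\label{eq:main}
\TV(X_1,Y_1)\le c\,\frac{k\log^2T}{T}+c\,(\es+\ej)\log T+\sqrt d\,\ab_T,
\end{equation}
where $c$ depends only on $c_1$ and $C_{\mathsf{cover}}$, and
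$\ab_T\le T^{-c_1/3}$.
\end{theorem}

Section~\ref{sec:proof} contains the proof. We first explain how the statement
relates to the original one.
\begin{itemize}
\item \textit{The bound of Tang and Yan.} Their Theorem~1 reads
\begin{equation}\label{eq:TY}
\TV(X_1,Y_1)\le c\,\frac{(k+\log d)\log^3T}{T}+c\,(\es+\ej)\log T.
\end{equation}
They take $T$ and the constants so large that $d\,\ab_T\le1$; this is used in
step~(iv) of the proof of their Lemma~2. In that case
$\sqrt d\,\ab_T\le\sqrt{\ab_T}\le1/T$, so \eqref{eq:main} implies
\eqref{eq:TY}, and saves a factor $\log T$ and the term $\log d$.

\item \textit{The initialization term is necessary.} Let $X_0=0$ and
$s_t=s_t^\star$. Then $X_1\sim\N(0,\beta_1I_d)$ and
$Y_1\sim\N(0,\beta_1(1-\ab_T)^{-1}I_d)$. These laws are at TV distance at least
$\frac1{100}\min\{1,\sqrt d\,\ab_T\}$ \citep[Theorem~1.1]{devroye}. So some
restriction on $d$ is implicit in \eqref{eq:TY}. Moreover, for any $(d,k,T)$ at
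which \eqref{eq:TY} holds in this one example, Theorem~\ref{thm:main} gives
\eqref{eq:TY} for all admissible targets and scores, with a larger constant.
Thus \eqref{eq:TY} is recovered in the whole range where it is true.

\item \textit{Injectivity is not assumed.} The proof of Lemma~3 in
\citet{tangyan} uses the formula
$p_{\phi(Y)}(\phi(x))=p_Y(x)/|\det J_\phi(x)|$ for the learned update $\phi$.
This requires $\phi$ to be injective, which mean-square error bounds do not
guarantee. Lemma~\ref{lem:injective} supplies what is needed.
\end{itemize}

Several ingredients have precedents. The cancellation between Jensen's
inequality and the log-determinant in Lemma~\ref{lem:ratio} is that of
\citet[Lemma~3]{tangyan}, written in coordinates where it takes a few lines.
The reduction \eqref{eq:telescope} to single steps and the change of variables
\eqref{eq:change} on a set of injectivity both appear in \citet{zhou}. That
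paper treats exact velocity fields and non-Gaussian sources, with bounds in the
ambient dimension, and it also compares posteriors at two colliding points.

The use of the minimum mean square error (MMSE) curve and mutual information
comes from work on stochastic samplers by \citet{reeves}, \citet{aghapour} and
\citet{wainwright}. Closest to Lemma~\ref{lem:area} is \citet{aghapour}, who
combine a one-step MMSE drop with a one-step TV comparison. Finally,
Lemma~\ref{lem:injective} is modelled on the Lusin--Lipschitz estimates for
Gaussian measures of \citet{ambrosio} and \citet{shaposhnikov}. We prove it
directly, using the rotation of Maurey and Pisier \citep{pisier}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We may assume that $\rho\le1/3$ and $\es,\ej\le1$. Otherwise the right side of
\eqref{eq:main} exceeds $1$ once $c$ is large.

\subsection{Step 1: preliminaries}

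Define the noise level, the signal-to-noise ratio and the relative step size by
\[
\sigma_t=\sqrt{1-\ab_t},\qquad \gamma_t=\frac{\ab_t}{1-\ab_t},\qquad
h_t=\sqrt{\frac{\gamma_{t-1}}{\gamma_t}}-1>0,\qquad
h_{\max}=\max_{2\le t\le T}h_t.
\]
The schedule and the quantitative hypotheses on $\mathcal X$ enter only through
the following estimates.

\begin{lemma}\label{lem:basic}
We have $\ab_T\le T^{-c_1/3}$ and
\[
\TV(X_T,Y_T)\le\frac1T+\sqrt d\,\ab_T,\qquad
\MI(X_0;X_1)\le C_{\mathsf{cover}}k\log T+1.
\]
If $\rho\le1/3$, then also $h_{\max}\le3\rho\le1$.
\end{lemma}
\begin{proof}The calculations are in Appendix~\ref{app:basic}.\end{proof}

We normalize the noise by setting
$U_t=X_t/\sigma_t=\sqrt{\gamma_t}X_0+\overline W_t$. Since
$1+h_t=\sigma_t/(\sqrt{\alpha_t}\,\sigma_{t-1})$ and
$\eta_t^\star=\sigma_t^2h_t/(1+h_t)$, the update \eqref{eq:sampler} becomes
\[
Y_{t-1}/\sigma_{t-1}=F_t(Y_t/\sigma_t),\qquad
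F_t(u)\coloneqq(1+h_t)u+h_t\sigma_ts_t(\sigma_tu).
\]
Applying the same map to two random vectors cannot increase their TV distance.
Hence $\TV(X_{t-1},Y_{t-1})\le\TV(U_{t-1},F_t(U_t))+\TV(X_t,Y_t)$, and so
\begin{equation}\label{eq:telescope}
\TV(X_1,Y_1)\le\TV(X_T,Y_T)+\sum_{t=2}^T\TV\big(U_{t-1},F_t(U_t)\big).
\end{equation}
The sum involves only the forward laws.

\subsection{Step 2: bounding the density ratio of one step}

Fix $t\ge2$ and drop it from the notation. Then $U=V+W$, where
$V=\sqrt{\gamma_t}X_0$ and $W=\overline W_t$, and $U_{t-1}$ has the law of
$(1+h)V+W$. Let $p$ and $q$ be the densities of $U$ and $U_{t-1}$. The
posterior law of $V$ given $U=u$ is
\[
\pi_u(\dd v)\propto\exp\big(u^\top v-\|v\|_2^2/2\big)\,\PP(V\in\dd v).
\]
Denote its mean by $m(u)$ and its covariance matrix by $\Sigma(u)$. As $V$ is
bounded, we can differentiate under the integral to get
$\nabla\log p(u)=m(u)-u$ and $J_m=\Sigma$. Also
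$\nabla\log p(u)=\sigma_ts_t^\star(\sigma_tu)$. Therefore
\[
F(u)=u+h\,m(u)+h\,\delta(u),\qquad
\delta(u)\coloneqq\sigma_t\,(s_t-s_t^\star)(\sigma_tu).
\]
Because $\sigma_t\le1$, the error $\delta$ satisfies, at every point $u$,
\begin{equation}\label{eq:delta}
\max\big\{\|\delta\|_2,\,|\delta^\top(m-u)|\big\}\le\est(\sigma_tu),\qquad
\max\big\{\|J_\delta\|_\Fr,\,|\Tr J_\delta|\big\}\le\ejt(\sigma_tu).
\end{equation}

If $F$ were a diffeomorphism carrying $p$ to $q$, then the ratio
\[
\Lambda(u)\coloneqq\frac{q(F(u))\,|\det J_F(u)|}{p(u)}
\]
would equal $1$. We need only a lower bound, and it holds at every point.

\begin{lemma}\label{lem:ratio}
For all $u\in\R^d$,
\[
(1-\Lambda)_+\le\frac{h^2}2\big(\Tr\Sigma+\|\delta\|_2^2\big)
+16\min\{1,h^2\|\Sigma\|_\Fr^2\}
+h\big|\Tr J_\delta+\delta^\top(m-u)\big|+4h\|J_\delta\|_\Fr.
\]
\end{lemma}
\begin{proof}This is proved in Appendix~\ref{app:ratio}.\end{proof}

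With exact scores, $J_F=I_d+h\Sigma\succeq I_d$ and $F$ is injective. With
learned scores we have to discard a small set.

\begin{lemma}\label{lem:injective}
The map $F$ is injective on a Borel set $\mathcal G$ such that
\[
\PP(U\notin\mathcal G)\le16h\,\E\|J_\delta(U)\|_\Fr+4h\,\E\|\delta(U)\|_2^2.
\]
\end{lemma}
\begin{proof}This is proved in Appendix~\ref{app:injective}.\end{proof}

\subsection{Step 3: bounding the TV distance}

Let $A$ be a Borel set. By a change of variables (Fact~\ref{fact:calculus}),
$\int_{\mathcal G\cap F^{-1}(A)}\Lambda p\le\int_Aq$. Since
$1\le\Lambda+(1-\Lambda)_+$, it follows that
\begin{equation}\label{eq:change}
\PP(F(U)\in A)\le\int_Aq+\E\big(1-\Lambda(U)\big)_++\PP(U\notin\mathcal G).
\end{equation}
Take the supremum over $A$, and insert Lemmas~\ref{lem:ratio}
and~\ref{lem:injective} together with \eqref{eq:delta} and $h\le1$. With the
index $t$ restored, this gives
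\begin{equation}\label{eq:onestep}
\TV\big(U_{t-1},F_t(U_t)\big)\le D_t
+h_t\,\E\big[\est(X_t)+5\est(X_t)^2+21\ejt(X_t)\big],
\end{equation}
where
\[
D_t\coloneqq\frac{h_t^2}2\,\E\Tr\Sigma_t(U_t)
+16\,\E\min\big\{1,h_t^2\|\Sigma_t(U_t)\|_\Fr^2\big\}.
\]
The truncation at $1$ is what makes these terms easy to sum: it lets us compare
them with the gain of a linear estimator.

\begin{lemma}\label{lem:area}
If $h_{\max}\le1$, then $\sum_{t=2}^TD_t\le66\,h_{\max}\,\MI(X_0;X_1)$.
\end{lemma}
\begin{proof}This is proved in Appendix~\ref{app:area}.\end{proof}

By \eqref{eq:telescope}, \eqref{eq:onestep}, Lemma~\ref{lem:area} and the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:general}
\TV(X_1,Y_1)\le\TV(X_T,Y_T)+66\,h_{\max}\,\MI(X_0;X_1)
+h_{\max}T\big(\es+5\es^2+21\ej\big).
\end{equation}
Now \eqref{eq:main} follows from Lemma~\ref{lem:basic} and $\es\le1$.\qed

\section{Discussion}

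The proof shows that the discretization error of the probability flow ODE
sampler is at most a constant times the step size times the information that
$X_1$ carries about the data. Indeed, \eqref{eq:general} holds for every
bounded target and every schedule with $h_{\max}\le1$. A covering number is
just one way to bound that information.

We have not addressed whether the remaining factor $\log^2T$ is necessary for
the schedule \eqref{eq:schedule}. It would also be useful to have a version of
Lemma~\ref{lem:injective} for higher-order solvers, whose updates combine
several score evaluations.

\appendix

\section{Proof of auxiliary lemmas}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

\emph{Initialization.} For $t\ge T/2$ we have
$(1+\rho)^t\ge e^{\rho T/4}\ge T^{c_0}$, so $\beta_{t+1}=\rho$. This accounts
for $\lfloor T/2\rfloor\ge T/3$ steps, and hence
$\ab_T\le T^{-c_1/3}\le T^{-2c_R-2}$. By convexity of $\KL$,
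\[
\KL\big(p_{X_T}\,\|\,\N(0,I_d)\big)
\le\frac{\ab_T}2\E\|X_0\|_2^2+\frac d2\big(-\ab_T-\log(1-\ab_T)\big)
\le\frac{T^{-2}+d\,\ab_T^2}2.
\]
Pinsker's inequality gives the bound on $\TV(X_T,Y_T)$.

\emph{Information.} Let $Q$ be the uniform mixture of the laws
$\N(\sqrt{\gamma_1}x_j,I_d)$, where the $x_j$ are the centers of a minimal
$\varepsilon$-cover of $\mathcal X$. Bound $Q$ below by the term whose center
is nearest to $X_0$. This gives
\[
\MI(X_0;X_1)\le\E\,\KL\big(\N(\sqrt{\gamma_1}X_0,I_d)\,\|\,Q\big)
\le\log N_\varepsilon+\gamma_1\varepsilon^2/2,
\]
and $\gamma_1\varepsilon^2\le T^{c_0-2c_\varepsilon}\le1$.

\emph{Step size.} Put $b_t=\beta_{t+1}/\rho\le1$. Then $b_1\le2\beta_1$, and
$b_t\le(1+\rho)b_{t-1}=b_{t-1}+\beta_t$ for $t\ge2$. Thus
$b_t\le2\sum_{i\le t}\beta_i\le2(1/\ab_t-1)=2/\gamma_t$. For $\rho\le1/3$ we
get
\[
2h_{t+1}\le\frac{\gamma_t}{\gamma_{t+1}}-1
=\frac{\rho\,b_t(1+\gamma_t)}{\alpha_{t+1}}\le\frac{3\rho}{1-\rho}\le6\rho.
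\]

\subsection{Proof of Lemma~\ref{lem:ratio}}\label{app:ratio}

We may assume that $h\|\Sigma\|_\Fr\le1/4$ and $h\|J_\delta\|_\Fr\le1/4$, since
otherwise the claimed bound exceeds $1$. Then $B=h\Sigma+hJ_\delta$ satisfies
$\|B\|_\Fr\le1/2$. The power series of $\log\det(I_d+B)$ and the inequality
$|\Tr(B^j)|\le\|B\|_\Fr^j$ for $j\ge2$ give
\[
\log\det J_F\ge\Tr B-\|B\|_\Fr^2
\ge h\Tr\Sigma+h\Tr J_\delta-2h^2\|\Sigma\|_\Fr^2-h\|J_\delta\|_\Fr.
\]
Next, $F(u)-(1+h)v=(u-v)+h(m+\delta-v)$. By Bayes' rule and Jensen's
inequality,
\begin{align*}
\log\frac{q(F(u))}{p(u)}
&=\log\int\exp\Big(-h(u-v)^\top(m+\delta-v)-\frac{h^2}2\|m+\delta-v\|_2^2\Big)\pi_u(\dd v)\\
&\ge-h\Tr\Sigma+h\,\delta^\top(m-u)-\frac{h^2}2\big(\Tr\Sigma+\|\delta\|_2^2\big).
\end{align*}
When we add the two bounds, the terms $h\Tr\Sigma$ cancel. The lemma follows
from $1-\Lambda\le-\log\Lambda$.

\subsection{Proof of Lemma~\ref{lem:injective}}\label{app:injective}

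A collision $F(x)=F(y)$ forces $h\delta$ to change by at least $\|x-y\|_2$
between $x$ and $y$. We rule this out by joining $x$ and $y$ to a common point
along two arcs on which $h\delta$ changes slowly.

\emph{The set $\mathcal G$.} Let $Z\sim\N(0,I_d)$ be independent of $(V,W)$,
and put $U^\theta=V+W\cos\theta+Z\sin\theta$. The rotations
\[
R_\theta(v,w,z)=(v,\;w\cos\theta+z\sin\theta,\;z\cos\theta-w\sin\theta)
\]
preserve the law of $(V,W,Z)$. The curve $\theta\mapsto\delta(U^\theta)$ has
speed $f\circ R_\theta$, where $f(v,w,z)=\|J_\delta(v+w)z\|_2$, and
$\E f\le\E\|J_\delta(U)\|_\Fr$. By Facts~\ref{fact:calculus}
and~\ref{fact:maximal}, the event
\[
\mathcal B=\big\{h\|\delta(U^\theta)-\delta(U)\|_2>\theta/4
\text{ for some }\theta>0\big\}
\]
has probability at most $4h\,\E\|J_\delta(U)\|_\Fr$. Define
\[
\mathcal G=\big\{u:\ \PP(\mathcal B\mid U=u)<1/4,\ \ h\|\delta(u)\|_2^2\le1/4\big\},
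\]
where conditioning on $U=u$ means taking $V\sim\pi_u$ and $W=u-V$. This set is
Borel, and Markov's inequality gives the stated bound on
$\PP(U\notin\mathcal G)$.

\emph{Injectivity.} Suppose that $F(x)=F(y)$ for distinct $x,y\in\mathcal G$.
Then
\[
r\coloneqq h\|\delta(x)-\delta(y)\|_2=\big\|x-y+h\big(m(x)-m(y)\big)\big\|_2,
\]
and $r^2\le h$ by the definition of $\mathcal G$. The exponential form of
$\pi_u$ gives
\[
\kappa\coloneqq(x-y)^\top\big(m(x)-m(y)\big)
=\KL(\pi_x\|\pi_y)+\KL(\pi_y\|\pi_x)\ge0.
\]
Hence $r\ge\|x-y\|_2$. The inequality $\|a+b\|_2^2\ge4a^\top b$ also gives
$4h\kappa\le r^2\le h$, so $\KL(\pi_x\|\pi_y)\le1/4$.

Choose $\theta\in(0,\pi/2)$ with $\tan\theta=\sqrt2\,\|x-y\|_2$. Let $K_u$ be
the law of $U^\theta$ given $U=u$, that is, the law of
$(1-\cos\theta)V+u\cos\theta+Z\sin\theta$ with $V\sim\pi_u$. By data processing
and the chain rule,
\[
\KL(K_x\|K_y)\le\KL(\pi_x\|\pi_y)+\frac{\|x-y\|_2^2}{2\tan^2\theta}\le\frac12.
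\]
By Pinsker's inequality, $K_x$ and $K_y$ are within $1/2$ in total variation.
For $u\in\mathcal G$, the set
$S_u=\{z:h\|\delta(z)-\delta(u)\|_2\le\theta/4\}$ satisfies $K_u(S_u)>3/4$.
Thus $K_x(S_x)>3/4$ and $K_x(S_y)>1/4$, so $S_x$ and $S_y$ have a common point.
The triangle inequality now yields
\[
\|x-y\|_2\le r\le\theta/2\le\|x-y\|_2/\sqrt2,
\]
which is a contradiction.

\subsection{Proof of Lemma~\ref{lem:area}}\label{app:area}

Let $M(\gamma)=\E\|X_0-\E[X_0\mid\sqrt\gamma X_0+W]\|_2^2$ be the MMSE curve,
and put
\[
a_t=\gamma_t\big(M(\gamma_t)-M(\gamma_{t-1})\big),\qquad
a_t'=(\gamma_{t-1}-\gamma_t)M(\gamma_{t-1}).
\]
Since $M$ is nonincreasing, the $a_t$ are the areas of disjoint horizontal
strips under the graph of $M$ over $[0,\gamma_1]$. Likewise the $a_t'$ are the
areas of disjoint vertical strips. By Fact~\ref{fact:immse},
\begin{equation}\label{eq:strips}
\sum_{t=2}^Ta_t\le2\,\MI(X_0;X_1),\qquad\sum_{t=2}^Ta_t'\le2\,\MI(X_0;X_1).
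\end{equation}

Fix $t$, use the notation of Step~2, and evaluate $m$ and $\Sigma$ at $U$. We
have $\E\Tr\Sigma=\gamma_tM(\gamma_t)$. As $h\le1$ and
$h\gamma_t\le\gamma_{t-1}-\gamma_t$,
\begin{equation}\label{eq:trace}
h\,\E\Tr\Sigma=ha_t+h\gamma_tM(\gamma_{t-1})\le a_t+a_t'.
\end{equation}

For the other term of $D_t$, take a second observation $U'=\sqrt h\,V+Z$ with
an independent $Z\sim\N(0,I_d)$. The posterior of $V$ given $(U,U')$ depends
only on $U+\sqrt h\,U'=(1+h)V+W+\sqrt h\,Z$. This is an observation of $X_0$
with signal-to-noise ratio $(1+h)\gamma_t\le\gamma_{t-1}$. So every estimator
of $V$ from $(U,U')$ has mean square error at least $\gamma_tM(\gamma_{t-1})$.
We apply this to
\[
\widehat V=m+\sqrt h\,(I_d+h\Sigma)^{-1}\Sigma\,(U'-\sqrt h\,m),
\quad\text{for which}\quad
V-\widehat V=(I_d+h\Sigma)^{-1}(V-m-\sqrt h\,\Sigma Z).
\]
Given $U$, this error has mean zero and covariance $\Sigma(I_d+h\Sigma)^{-1}$.
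If $\lambda_i\ge0$ are the eigenvalues of $\Sigma$, we conclude that
\[
a_t\ge\E\sum_i\Big(\lambda_i-\frac{\lambda_i}{1+h\lambda_i}\Big)
=\E\sum_i\frac{h\lambda_i^2}{1+h\lambda_i}.
\]
Since $\min\{1,x^2\}\le2x^2/(1+x)$ for $x\ge0$, it follows that
\begin{equation}\label{eq:frob}
\E\min\{1,h^2\|\Sigma\|_\Fr^2\}\le\E\sum_i\min\{1,h^2\lambda_i^2\}\le2ha_t.
\end{equation}
By \eqref{eq:trace} and \eqref{eq:frob},
$D_t\le h_{\max}\big[(a_t+a_t')/2+32a_t\big]$. Summing over $t$ and using
\eqref{eq:strips} proves the lemma.

\section{Technical facts}\label{app:facts}

We use the textbook properties of $\KL$: convexity, the chain rule, data
processing, Pinsker's inequality $\TV\le\sqrt{\KL/2}$, and the bound
$\MI(X;Y)\le\E\,\KL(P_{Y|X}\|Q)$ for every law $Q$. The other classical results
used in the proof are as follows.

\begin{fact}[Calculus]\label{fact:calculus}
If $F:\R^d\to\R^d$ is differentiable, and injective on a Borel set $S$, then
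$\int_S(q\circ F)\,|\det J_F|=\int_{F(S)}q$ for every Borel function $q\ge0$.
If $g:[0,\theta]\to\R^d$ is differentiable, then
$\|g(\theta)-g(0)\|_2\le\int_0^\theta\|g'\|_2$.
\end{fact}
Neither statement needs a continuous derivative; see
\citet[Theorem~263D]{fremlin} and \citet[Theorem~7.21]{rudin}.

\begin{fact}[Maximal ergodic inequality]\label{fact:maximal}
Let $(R_\theta)_{\theta\in\R}$ be a measurable, measure-preserving flow on a
probability space. For every integrable $f\ge0$ and every $\lambda>0$,
\[
\PP\Big(\sup_{\theta>0}\frac1\theta\int_0^\theta f\circ R_s\,\dd s>\lambda\Big)
\le\frac{\E f}{\lambda}.
\]
\end{fact}
This is due to Wiener and to Yosida and Kakutani; see
\citet[Chapter~3]{petersen}. For our rotations it is the one-sided
Hardy--Littlewood inequality, applied on each circular orbit.

\begin{fact}[I--MMSE identity]\label{fact:immse}
Let $X$ be a random vector with $\E\|X\|_2^2<\infty$, and let $W\sim\N(0,I_d)$
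be independent of $X$. Then
$M(\gamma)=\E\|X-\E[X\mid\sqrt\gamma X+W]\|_2^2$ is nonincreasing, and
$\int_0^\gamma M(s)\,\dd s=2\,\MI(X;\sqrt\gamma X+W)$ for all $\gamma\ge0$.
\end{fact}
This is due to \citet{guo}.

\end{document}
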